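# Global Convergence of Distributed Generalized CCA from a Random Start under Shared-Subspace Models

Claude

*Autonomous unpublished manuscript*

#### Abstract

The sum-of-correlations (SUMCOR) form of generalized canonical correlation analysis is NP-hard. The scalable algorithms of Fu et al. nevertheless capture almost all available correlation from random starting points in experiments. For three or more views, their theory guarantees only convergence to the set of Karush-Kuhn-Tucker (KKT) points. We prove global guarantees for their parallel algorithm, DisCCA-GP, run with exact projections from a uniformly random start. Let there be $I$ views, $K$ components and $M$ features in the smallest view.

Our main result assumes that the whitened cross-correlation matrices are close to rank-$K$ matrices with a common strength profile, that the step size is matched to this strength, and that $M$ exceeds a power of $IK$. The perturbation may be adversarial, of size up to a small constant times the weakest signal. With high probability the iterates converge to a global maximizer, and they reach relative accuracy $\epsilon$ in $O(\log(M/\epsilon))$ rounds. The constants do not depend on the numbers of views, samples or features. They do not depend on $K$ either when the components are equally strong. The same class of data contains instances with spurious local maxima. We also treat views that share $K$ components exactly and are otherwise arbitrary. For unit step size and $M$ at least a constant times $K$, the relative error after $t$ rounds is $O(\log(IM)/t)$ with high probability, without any eigengap.

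## 1 Introduction

Generalized canonical correlation analysis (GCCA) takes several feature representations, or views, of the same entities and extracts components on which they agree [2], [3], [4]. The SUMCOR criterion measures agreement by adding all pairwise correlations. Fu et al. [1] made it usable for sparse views with about $10^5$ samples and features. Their algorithms combine least squares solves with thin singular value decompositions. The fastest of them, DisCCA-GP, updates all views in parallel.

On the benchmarks of [1], randomly started runs come close to the known optimum within about twenty iterations. For two views, [1] explains such behavior by a reduction to orthogonal iteration. This paper asks when the same behavior can be proved for any number of views.

### 1.1 Related Work and Challenges

Two-view CCA has globally convergent large-scale algorithms [1], [6]. SUMCOR is NP-hard [5] and generically has exponentially many stationary points [7]. Global optimality is known for special sign patterns [8], and it can sometimes be certified after the fact [9]. At low noise a semidefinite relaxation is tight [10], but it has a matrix variable whose size is quadratic in the number of features.

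The closest algorithmic result we know is that of Ling [11]. It concerns the generalized Procrustes problem, where each view has exactly $K$ features. There, a power method with a *spectral* start reaches the optimum under small adversarial noise. Sørensen et al. [12] study exactly shared subspaces and recover them by a different algorithm. We know of no earlier logarithmic bound for reaching the SUMCOR optimum from a random start with three or more views.

There are three difficulties.

First, the landscape has spurious local maxima even at low noise (Proposition 1). Theorems on saddle avoidance [13] therefore cannot give the result. They also give no useful rate in general [14].

Second, a random start has overlap of order $M^{-1/2}$ with the signal, while our perturbation has constant size. Worst-case analysis of the noisy power method requires the noise along the signal to be smaller than the initial overlap [18]. Random-start analyses of phase retrieval and synchronization [15], [16] use the randomness of the data, which we do not assume.

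Third, each view applies its own $K\times K$ normalization. The components emerge at different times, so an error in a strong component could erase a weak one.

### 1.2 Contributions

- **Exactly shared components.** If the views have $K$ common directions, DisCCA-GP with unit step converges in value to the optimum at a rate that needs no eigengap (Theorem 1). The remaining features may be arbitrarily correlated.
- **Approximately shared components.** Suppose the cross-correlations are within a small constant relative error of a common rank-$K$ profile, the step is matched to the signal, and $M\ge(IK)^C$. Then a randomly started run converges to a global maximizer with high probability, and needs $O(\log(M/\epsilon))$ rounds for accuracy $\epsilon$ (Theorem 2). This covers Gaussian factor models with sufficiently strong factors, once the sample size is a large enough constant times the largest number of features in a view (Corollary 1).
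- **A method of analysis.** We show that each normalization matrix stays equal to a scalar plus a bounded multiple of the current signal matrix. Errors in a weak component are then proportional to that component, so they cannot erase it.

Some ingredients are borrowed. The view of the early rounds as a power method appears in [15], [17]. Minkowski's determinant inequality was used for a related fixed-point iteration in [19]. Our final step uses the certificate matrix of [9].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathrm{Id}$ is an identity matrix. $\operatorname{Sym}$ and $\operatorname{Skew}$ denote symmetric and skew-symmetric parts. A *frame* is a matrix with $K$ orthonormal columns, and $\operatorname{polar}(W)=W(W^TW)^{-1/2}$. Matrix $O(\cdot)$ bounds refer to the spectral norm. The positive constants $c,C$ may change from line to line.

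## 2 Problem Statement

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, have full column rank, with $I\ge2$. Let $\mathcal V_i$ be the range of $X_i$, let $S_i$ be the orthogonal projector onto it, and put $M=\min_iM_i$. In the variables of [1], SUMCOR is

$$f^\star=\max\Big\{f(G)=\sum_{i\ne j}\operatorname{Tr}(G_i^TG_j)\ :\ G_i\text{ is a frame in }\mathcal V_i\Big\}.\tag{1}$$

One round of DisCCA-GP with step size $0<\alpha\le1$ is

$$G_i^+=\operatorname{polar}(W_i),\qquad W_i=G_i+\alpha S_i\sum_{j\ne i}G_j .\tag{2}$$

As in the analysis of [1], the projections are exact.

By a *random start* we mean $G_i^{(0)}=\operatorname{polar}(S_i\Omega_i)$, where the $\Omega_i$ are independent $L\times K$ standard Gaussian matrices. These frames are independent and uniformly distributed. This is the whitened version of the random start used in the experiments of [1], and it costs one projection per view.

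**Lemma 1** *Let $G$ be a random start and let $M\ge K+2$.*

*a) Fix a map $F:\mathcal V_j\to\mathcal V_i$ with $\|F\|\le1$ and a frame $U$ in $\mathcal V_i$. Each of the events*

$$\|U^TFG_j\|>\varepsilon,\qquad \Big\|G_i^TFG_j-\mathbf 1_{i=j}\tfrac{\operatorname{Tr}F}{M_i}\,\mathrm{Id}\Big\|>\varepsilon$$

*has probability at most $2\exp(5K-cM\varepsilon^2)$, for an absolute constant $c$.*

*b) Suppose $M_i=M$. For a fixed frame $U$ in $\mathcal V_i$ and a fixed $K\times K$ matrix $B$,*

$$\Pr\big\{\sigma_{\min}(U^TG_i+B)\le x\ \text{ and }\ \|U^TG_i\|\le\tfrac12\big\}\le K^{3/2}\sqrt M\,x .$$

*Proof:* See Appendix A. ∎

## 3 Exactly Shared Components

The synthetic benchmark of [1] is designed so that $f^\star=I(I-1)K$. This value is attained exactly when $\bigcap_i\mathcal V_i$ contains a frame. In that case a determinant measures progress.

**Theorem 1** *Let $U$ be a frame in $\bigcap_i\mathcal V_i$, and let $\alpha=1$.*

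*a) (Deterministic Start) Put $\Delta_0=|\det(I^{-1}\sum_iU^TG_i^{(0)})|^{1/K}$. If $\Delta_0>0$, all rounds are well defined, and for $t\ge1$*

$$1-\frac{f(G^{(t)})}{f^\star}\le\frac{I}{I-1}\cdot\frac{\log(1/\Delta_0)}{t}.$$

*b) (Random Start) There are absolute constants $c,C$ such that, if $M\ge CK$, a random start has $1/\Delta_0\le IK^{3/2}\sqrt M/p$ with probability at least $1-p-e^{-cM}$, for every $p\in(0,1)$.*

*Proof:* Put $Y=\sum_iG_i$, so that $W_i=S_iY$. Suppose $U^TY$ is invertible. Since $U^TS_i=U^T$, each $\Lambda_i=(Y^TS_iY)^{1/2}$ is positive definite, and

$$U^TY^+=U^TY\sum_i\Lambda_i^{-1}.$$

Minkowski's determinant inequality and the inequalities between means give

$$\det\Big(\sum_i\Lambda_i^{-1}\Big)^{1/K}\ge\sum_i(\det\Lambda_i)^{-1/K}\ge\sum_i\frac K{\operatorname{Tr}\Lambda_i}\ge\frac{I^2K}{\sum_i\operatorname{Tr}\Lambda_i}.$$

The frame $G_i^+$ maximizes $\langle\cdot,Y\rangle$ over frames in $\mathcal V_i$. Hence $\sum_i\operatorname{Tr}\Lambda_i=\langle Y^+,Y\rangle\ge\|Y\|_F^2$. By Cauchy-Schwarz, $\|Y\|_F\le\|Y^+\|_F$ and $\sum_i\operatorname{Tr}\Lambda_i\le\|Y^+\|_F^2$.

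Thus $r_t=\|Y^{(t)}\|_F^2/(I^2K)$ is nondecreasing. The quantity $\Delta_t$, defined like $\Delta_0$, satisfies $\Delta_{t+1}\ge\Delta_t/r_{t+1}$. Since $\Delta_t\le1$, we obtain $r_t^{\,t}\ge r_1\cdots r_t\ge\Delta_0$. Therefore $1-r_t\le\log(1/\Delta_0)/t$. Part a) follows from $f=\|Y\|_F^2-IK$.

For b), condition on all views except a smallest one. Apply Lemma 1 b), and Lemma 1 a) with $\varepsilon=1/2$. ∎

**Remark 1** For $I=K=5$, $M=10^5$ and $p=0.01$, the bound gives 95% of the optimum within 360 rounds, whatever the other features are. The proof needs $\alpha=1$, whereas [1] runs $\alpha=0.99$. It also needs the identity $U^TS_i=U^T$. The next section removes both requirements when the unshared correlations are weak.

## 4 Approximately Shared Components

**Assumption 1** *There are frames $U_i$ in $\mathcal V_i$, a symmetric $K\times K$ matrix $0\prec\Theta\preceq\mathrm{Id}$, and numbers $\delta\ge0$, $\kappa\ge1$ such that*

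$$\frac1{I-1}\sum_{j\ne i}\|S_iS_j-U_i\Theta U_j^T\|\le\delta\,\lambda_{\min}(\Theta)\quad\text{for all }i,\tag{3}$$

*and all eigenvalues of $\Xi=\alpha(I-1)\Theta$ lie in $[1/\kappa,\kappa]$.*

The singular values of $S_iS_j$ are the canonical correlations of views $i$ and $j$. So $\Theta$ records the strengths of the shared components, and $\delta$ is a noise-to-signal ratio. Nothing in (3) is random. The step $\alpha=1/I$ permits $\kappa=2/\lambda_{\min}(\Theta)$ for every $I$. The step $\alpha=0.99$ is also allowed, with $\kappa$ then depending on $I$.

Put

$$\nu=\frac1{I-1},\qquad\Gamma=\mathrm{Id}+\Xi,\qquad\mu=\mathrm{Id}-\nu\Xi,\qquad g=1+\frac1\kappa .$$

Then $\Gamma\succeq g\,\mathrm{Id}$ and $0\preceq\mu\preceq\mathrm{Id}$. For any positive $\rho\ge\kappa\delta$ we can write

$$\alpha S_iS_j=\nu U_i\Xi U_j^T+\rho\,p_{ij}E_{ij}\qquad(i\ne j).\tag{4}$$

Here $E_{ij}=E_{ji}^T$ maps $\mathcal V_j$ to $\mathcal V_i$ and has norm at most one. The weights satisfy $p_{ij}=p_{ji}\ge0$ and $\sum_{j\ne i}p_{ij}\le1$. Let $\mathbf C$ be the operator on $\bigoplus_i\mathcal V_i$ with blocks (4) and zero diagonal blocks. From now on, constants depend only on $\kappa$ unless stated otherwise.

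### 4.1 Building Block: Moments Relative to the Signal

The signal carried by view $i$ is $A_i=U_i^TG_i$. Let $A$ be the mean of all the $A_j$, and let $A_{-i}$ be their mean over $j\ne i$. When $A$ is invertible, define

$$D_i=A_iA^{-1}-\mathrm{Id},\qquad d=\max_i\|D_i\|,\qquad Z=AA^T,\qquad m=\|A^{-1}\|^2-1 .$$

Thus $d$ measures disagreement between the views, and $m\ge0$ measures how weak the weakest component is. Note that $\sum_iD_i=0$ and $0\preceq Z\preceq\mathrm{Id}$.

A *word* of length $\ell$ is a product $w=E_{i_0i_1}E_{i_1i_2}\cdots E_{i_{\ell-1}i_\ell}$. The identity on each $\mathcal V_i$ is a word of length zero. For a word $w:\mathcal V_j\to\mathcal V_i$, define the $K\times K$ *moments*

$$x_w=U_i^TwG_j,\qquad y_w=G_i^TwG_j .$$

Both have norm at most one. A star denotes a weighted extension by one letter: $x_{w*}=\sum_kp_{jk}x_{wE_{jk}}$, $y_{*w}=\sum_kp_{ki}y_{E_{ki}w}$, and so on.

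By (4), $W_i=G_i+\rho\sum_kp_{ik}E_{ik}G_k+U_i\Xi A_{-i}$. With $N_i=(W_i^TW_i)^{-1/2}$, one round gives

$$x_w^+=\big(x_w+\rho x_{w*}+U_i^TwU_j\Xi A_{-j}\big)N_j,\qquad y_w^+=N_iQ_wN_j,\tag{5}$$

where

$$Q_w=W_i^TwW_j=y_w+\rho y_{*w}+\rho y_{w*}+\rho^2y_{*w*}+A_{-i}^T\Xi(x_w+\rho x_{w*})+W_i^TwU_j\Xi A_{-j}.\tag{6}$$

We measure the moments against the current signal:

$$[B]=\min_{s\in\mathbb R}\|(B-s\,\mathrm{Id})A^{-1}\|,\qquad u_\ell=\max_{|w|\le\ell}\|x_wA^{-1}\|,\qquad v_\ell=\max_{|w|\le\ell}[y_w].$$

The words of length zero show that $u_\ell\ge1$. The noiseless dynamics are described by

$$T(D)=(\Gamma+\mu D)^T(\Gamma+\mu D)-(\mathrm{Id}+D)^T(\mathrm{Id}+D),\qquad T_0=T(0)=\Gamma^2-\mathrm{Id},$$

$$\Psi_Z(D)=(\Gamma+\mu D)\big(\mathrm{Id}+ZT(D)\big)^{-1/2},$$

$$\varphi(Z)=\Gamma(\mathrm{Id}+ZT_0)^{-1}Z\Gamma,\qquad \mathcal L_ZD=\Big(\tfrac{\partial}{\partial s}\Psi_Z(sD)\big|_{s=0}\Big)\Psi_Z(0)^{-1}.$$

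The next lemma is the core of the argument. Its constants do not depend on how ill-conditioned $A$ is.

**Lemma 2** *There are $c,C$ and $q<1$ with the following property. Suppose $A$ is invertible, $\ell\ge2$, and $\zeta:=d^2+\rho(u_\ell+v_\ell)\le c$. Then the next round is well defined, $A^+$ is invertible, and*

*a) $u^+_{\ell-2}\le qu_\ell+C$ and $v^+_{\ell-2}\le qv_\ell+Cu_\ell$;*

*b) $m^+\le qm+C\zeta$;*

*c) $\|Z^+-\varphi(Z)\|\le C\zeta$ and $\|D_i^+-\mathcal L_ZD_i\|\le C\zeta$ for all $i$.*

*Moreover, $\|\mathcal L_ZD\|\le C\|D\|$ for all $0\preceq Z\preceq\mathrm{Id}$.*

*Proof:* See Appendix B. ∎

Disagreement between the views decays under the maps $\mathcal L_Z$.

**Lemma 3** *There are an integer $\tau$ and a number $\zeta_0>0$, depending only on $\kappa$ and $K$, with the following property. If $0\preceq Z_t\preceq\mathrm{Id}$ and $\|Z_{t+1}-\varphi(Z_t)\|\le\zeta_0$ along $Z_1,\dots,Z_\tau$, then*

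$$\|\mathcal L_{Z_\tau}\cdots\mathcal L_{Z_1}D\|\le\tfrac12\|D\|\quad\text{for all }D.$$

*If $\Theta$ is a multiple of the identity, $\tau$ and $\zeta_0$ depend only on $\kappa$.*

*Proof:* See Appendix C. ∎

A random start need not satisfy the hypothesis of Lemma 2. It reaches that regime after a short, nearly linear phase.

**Lemma 4** *There are $\beta,c,C>0$ with the following property. Suppose $\rho\le c$, $M\ge C$ and $IK\le M^{\beta/2}$. Put $\ell=\lceil\log^2M\rceil$. There is a deterministic $t_0\le C\log M$ such that, with probability at least $1-2M^{-\beta/4}$, the first $t_0$ rounds from a random start are well defined and end with*

$$\|A^{-1}\|\le M,\qquad u_\ell\le2,\qquad v_\ell\le2,\qquad d\le C(\rho+M^{-\beta}).$$

*Proof:* See Appendix D. ∎

Near the shared frames, progress can be compared directly with the global optimum.

**Lemma 5** *There is $c>0$ with the following property. Suppose $\rho\le c$ and $\max_i\|G_i-U_iO\|\le c$ for some orthogonal $O$. Then $f(G)>0$,*

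$$f^\star-f(G^+)\le(1-c)\big(f^\star-f(G)\big),\qquad\|G^+-G\|_F^2\le2\alpha\big(f(G^+)-f(G)\big).$$

*If also $G^+=G$, the global maximizers are exactly the tuples $(G_iO')_i$ with $O'$ orthogonal.*

*Proof:* See Appendix E. ∎

### 4.2 Convergence Properties

**Theorem 2** *For every $\kappa$ and $K$ there are $c,C>0$ such that the following holds. Suppose Assumption 1 holds with $\delta\le c$, and $M\ge(IK)^C$. Run DisCCA-GP from a random start. Then a) and b) hold with probability at least $1-M^{-c}$.*

*a) (Global Convergence) The iterates converge to a global maximizer of (1). This maximizer is unique up to a common orthogonal transformation of the components.*

*b) (Iteration Complexity) For every $\epsilon\in(0,1)$ and every $t\ge C\log(M/\epsilon)$,*

$$f(G^{(t)})\ge(1-\epsilon)f^\star .$$

*If $\Theta$ is a multiple of the identity, $c$ and $C$ depend only on $\kappa$.*

*Proof:* With $q,C$ from Lemma 2, put

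$$u_*=\max\{2,C/(1-q)\},\qquad v_*=\max\{2,Cu_*/(1-q)\}.$$

Fix a small $\rho>0$, depending only on $\kappa$ and on the constants of Lemma 3, and require $\delta\le\rho/\kappa$. Put $t_1=\lceil3\log M/\log(1/q)\rceil$. Since $I\ge2$, a large enough exponent in $M\ge(IK)^C$ ensures that Lemma 4 applies, that $M^{-\beta}\le\rho$, and that $\ell\ge2t_1+2$. We work on the event of Lemma 4.

*An invariant.* Put $\ell_k=\max\{\ell-2k,2\}$. We claim that, for every $k\ge0$, the state at time $t_0+k$ satisfies

$$u_{\ell_k}\le u_*,\qquad v_{\ell_k}\le v_*,\qquad d\le\sqrt\rho .\tag{7}$$

Lemma 4 gives this for $k=0$. Suppose it holds up to $k$. Then $\zeta\le(1+u_*+v_*)\rho$ at those times, so Lemma 2 applies to each of those rounds. Part b) gives

$$m^{(t_0+k+1)}\le q^{k+1}M^2+C\rho .\tag{8}$$

If $k+1\le t_1$, part a) preserves the bounds on $u$ and $v$. If $k+1>t_1$, then (8) gives $\|A^{-1}\|\le2$. Every moment has norm at most one, so $u,v\le2$ for words of all lengths.

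By part c) and Lemma 3, a product of $n$ consecutive maps $\mathcal L_Z$ along the trajectory has norm at most $C^\tau2^{-\lfloor n/\tau\rfloor}$. Summing the errors in part c) gives

$$d^{(t_0+k+1)}\le C^\tau\big(d^{(t_0)}+2\tau C\rho\big)\le C'\rho,$$

where $C'$ depends only on $\kappa$ and $\tau$. This is at most $\sqrt\rho$ when $\rho$ is small, which proves (7).

*The final rounds.* For every $t\ge t_0+t_1$, (8) gives $m\le C\rho$. Put $O=\operatorname{polar}(A)$. Then $\|A_i-O\|\le d+C\rho\le C\sqrt\rho$, and

$$\|G_i-U_iO\|^2=\|2\,\mathrm{Id}-2\operatorname{Sym}(O^TA_i)\|\le C\sqrt\rho .$$

So Lemma 5 applies in all these rounds. The gap $f^\star-f$ starts below $f^\star$ and decays geometrically, which proves b). The steps $\|G^+-G\|_F$ also decay geometrically, so the iterates converge. The limit has value $f^\star$ and satisfies the hypothesis of Lemma 5. It is therefore a fixed point, and a) follows. ∎

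**Complexity:** In each round, a node performs one projection and one thin SVD, and exchanges $O(KL)$ numbers. Under Theorem 2, a $(1-\epsilon)$-optimal solution costs $O(\log(M/\epsilon))$ projections and $O(KL\log(M/\epsilon))$ communicated numbers per node.

## 5 Examples

### 5.1 Data Covered by Theorem 2

**Corollary 1** *Let $\alpha=1/I$ and $M\ge(IK)^C$. The conclusions of Theorem 2 hold in each of the following cases.*

*a) (Nearly Common Subspace) Some frame $U$ has $\|U-S_iU\|\le c$ for all $i$, and the $(K+1)$st canonical correlation of every pair of views is at most $c$. The constants are absolute.*

*b) (Strong Factors) The samples are independent copies of $(B_iz+e_i)_i$, where $z\sim\mathcal N(0,\mathrm{Id}_K)$ and the $e_i\sim\mathcal N(0,\Sigma_i)$ are independent, with $\Sigma_i\succ0$. The matrices $F_i=B_i^T\Sigma_i^{-1}B_i$ satisfy $F_i\succeq C\,\mathrm{Id}$, and $L\ge C\max_iM_i$. The constants are absolute.*

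*c) (Factors of Any Strength) In the same Gaussian model, $F_i=F\succ0$ for all $i$, and $L\ge C\max_iM_i$. The constants depend on $K$ and $\lambda_{\min}(F)$.*

*In b) and c), the draw of the data adds at most $2I^2e^{-M}$ to the failure probability.*

*Proof:* a) Put $P=\mathrm{Id}-UU^T$. Then $S_iS_j=UU^T+PS_iS_jP+O(c)$. The $(K+1)$st singular value of $UU^T+PS_iS_jP$ is $\|PS_iS_jP\|$, which is $O(c)$ by Weyl's inequality. So Assumption 1 holds with $U_i=\operatorname{polar}(S_iU)$, $\Theta=\mathrm{Id}$, $\kappa=2$ and $\delta=O(c)$.

b), c) Whiten each view by its population covariance, which does not change $\mathcal V_i$. The population cross-covariances become $\tilde U_ib_ib_j\tilde U_j^T$, where the $\tilde U_i$ are frames and $b_i=(F_i(\mathrm{Id}+F_i)^{-1})^{1/2}$.

The sample second-moment matrix of $L\ge n$ standard Gaussian vectors in $\mathbb R^n$ is within $C\sqrt{n/L}$ of the identity with probability at least $1-2e^{-n}$ [21, Theorem 4.6.1]. Apply this to each pair of views, and put $U_i=\operatorname{polar}(X_i)\tilde U_i$. We obtain

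$$S_iS_j=U_ib_ib_jU_j^T+O\big(\sqrt{\textstyle\max_kM_k/L}\big).$$

Take $\Theta=\mathrm{Id}$ in b), and $\Theta=F(\mathrm{Id}+F)^{-1}$ in c). ∎

### 5.2 Spurious Local Maxima

**Proposition 1** *Let $0<\delta<1$, let $I>1+1/\delta$ be even, and let $M\ge K$. There are data with $M_i=M$ that satisfy (3) with $\Theta=\frac12\mathrm{Id}$ and have a local maximizer of value at most $(1-\frac{1-\delta}K)f^\star$. It is a fixed point of (2) for every $\alpha$.*

*Proof:* Choose signs $s_i$ with $\sum_is_i=0$. Put $c_{ii}=1$ and $c_{ij}=(1+\delta s_is_j)/2$ for $i\neq j$. This matrix is positive definite, so there are frames with $U_i^TU_j=c_{ij}\mathrm{Id}$. Complete each view with $M-K$ directions orthogonal to everything else. Then $S_iS_j=c_{ij}U_iU_j^T$ for $i\ne j$, and (3) holds. Also $f=\sum_{i\ne j}c_{ij}\operatorname{Tr}(A_i^TA_j)$, so $f^\star=K\sum_{i\ne j}c_{ij}\le KI^2/2$.

Take $G_i=U_i\operatorname{diag}(1,\dots,1,s_i)$. Its value is $f^\star-(1-\delta)I^2/2$. Moreover, $S_i\sum_{j\ne i}G_j=G_i\Lambda_i$ with $\Lambda_i$ diagonal. The first $K-1$ diagonal entries are positive, and the last is $(\delta(I-1)-1)/2>0$. So $G$ is a fixed point.

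At a nearby feasible point, write $A_i=O_i(\mathrm{Id}-P_i)$, with $O_i$ orthogonal, $\det O_i=s_i$, and $P_i\succeq0$ small. The terms of $f$ that involve the $P_i$ are

$$-2\sum_i\operatorname{Tr}\Big(P_iO_i^T\sum_{j\ne i}c_{ij}O_j\Big)+O\Big(\sum_i\|P_i\|_F^2\Big),$$

with a constant depending on $I$. This is nonpositive near $G$, because $\Lambda_i\succ0$. Finally, $\operatorname{Tr}(O_i^TO_j)$ is at most $K$ if $s_i=s_j$, and at most $K-2$ otherwise. The point $G$ attains all these bounds, so it is a local maximizer. ∎

**Remark 2** For $K=1$ this local maximizer is strict and captures at most a fraction $\delta$ of the optimum. The iteration is continuous near it and never decreases $f$, so it traps an open set of starts. Thus "with high probability" in Theorem 2 cannot be replaced by "almost surely".

TABLE 1. Guarantees for DisCCA-GP.

| Result | Data | Step | Conclusion |
|---|---|---|---|
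| [1] | arbitrary, full column rank | $\alpha<1$ | limit points are KKT points |
| Theorem 1 | $K$ exactly shared directions, $M\ge CK$ | $\alpha=1$ | relative gap $O(\log(IM)/t)$ from a random start |
| Theorem 2 | Assumption 1, $\delta\le c$, $M\ge(IK)^C$ | as in Assumption 1 | relative gap $\epsilon$ in $O(\log(M/\epsilon))$ rounds from a random start |

## 6 Conclusion

We proved that randomly started DisCCA-GP solves SUMCOR globally in two shared-subspace models, for any number of views and with a logarithmic dependence on the number of features. In the noisy model it does so despite spurious local maxima and adversarial perturbations of constant relative size.

The results have limits. We have not computed the constants of Theorem 2. That theorem needs weak unshared correlations and nearly the same strength profile across views. The other two algorithms of [1], and truncated least squares solves, are not covered. It remains open whether the logarithmic bound holds when constant noise and strong unshared correlations occur together.

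## Appendix A: Proof of Lemma 1

a) Realize $G_i$ as the first $K$ columns of a uniform element of $SO(M_i)$. A 1-Lipschitz function on the product of these groups, with the Frobenius metric, deviates from its mean by more than $s$ with probability at most $2e^{-(M-2)s^2/24}$ [20, Theorem 5.17].

For unit $a,b\in\mathbb R^K$, the functions $a^TU^TFG_jb$ and $a^TG_i^TFG_jb$ are 2-Lipschitz. Their means are $0$ and $\mathbf 1_{i=j}\,a^Tb\operatorname{Tr}F/M_i$. The norm of a $K\times K$ matrix is at most twice the maximum of its bilinear form on a $1/4$-net of the sphere. Such a net exists with at most $9^K$ points, and a union bound proves the claim.

b) If $\sigma_{\min}(U^TG_i+B)\le x$, some column of this matrix lies within $\sqrt Kx$ of the span of the others. Fix its index $k$ and condition on the other columns $G_{-k}$ of $G_i$. We may assume $\|U^TG_{-k}\|\le1/2$. Choose a unit vector $a$ orthogonal to the other columns of $U^TG_i+B$.

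The $k$th column of $G_i$ is uniform on the unit sphere of the complement of $G_{-k}$, whose dimension $n$ lies between $3$ and $M$. The projection of $Ua$ onto that complement has length at least $\sqrt3/2$. A coordinate of a uniform unit vector in $\mathbb R^n$ has density at most $\sqrt{n/(2\pi)}$. So the conditional probability is at most

$$2\sqrt Kx\cdot\tfrac2{\sqrt3}\sqrt{M/(2\pi)}\le\sqrt{KM}\,x .$$

Sum over $k$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: the seminorm.* For each nonzero $b$, the convex function $s\mapsto\|(B-s\,\mathrm{Id})b\|^2$ is minimized at $b^TBb/\|b\|^2$. So the minimizer $s$ in $[B]$ can be chosen between the extreme eigenvalues of $\operatorname{Sym}B$. In particular, $|s|\le\|B\|$. The identity $BB'-ss'\,\mathrm{Id}=B(B'-s'\,\mathrm{Id})+s'(B-s\,\mathrm{Id})$, used once with the optimal $s$ and once with $s=0$, gives

$$[BB']\le\|B\|[B']+\|B'\|[B],\qquad\|BB'A^{-1}\|\le\|B\|[B']+\|B'\|\|BA^{-1}\|.\tag{9}$$

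Since $\|A\|\le1$, we also have

$$\|ABA^{-1}\|\le\|B\|+[B].\tag{10}$$

If $H\succeq\frac12\mathrm{Id}$ is symmetric, then $[H^{-1/2}]\le C[H]$. Indeed, for $s\ge\frac12$, the matrix $H^{-1/2}-s^{-1/2}\mathrm{Id}$ is a bounded function of $H$ times $H-s\,\mathrm{Id}$.

*Step 2: the normalizations.* Write $u=u_\ell$ and $v=v_\ell$. Since $u\ge1$, we have $\rho\le\zeta$. Also

$$A_{-i}=(\mathrm{Id}-\nu D_i)A,\qquad A_i+\Xi A_{-i}=(\Gamma+\mu D_i)A .$$

Put $F_i=\sum_kp_{ik}E_{ik}G_k$. Splitting $G_i+U_i\Xi A_{-i}$ along $U_i$ and its complement gives

$$H_i:=W_i^TW_i=\mathrm{Id}+A^TT(D_i)A+J_i,$$

$$J_i=2\rho\operatorname{Sym}\big(G_i^TF_i+A_{-i}^T\Xi U_i^TF_i\big)+\rho^2F_i^TF_i .$$

The matrices $G_i^TF_i$, $F_i^TG_i$ and $F_i^TF_i$ are weighted sums of moments $y_w$ with $|w|\le2$ and total weight at most one. The matrix $U_i^TF_i$ is such a sum of moments $x_w$. The remaining term, $F_i^TU_i\Xi A_{-i}$, is a bounded matrix times $A$. Hence $\|J_i\|\le C\rho$ and $[J_i]\le C\rho(u+v)$.

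For small $d$ we have $T(D_i)\succeq0$. So $H_i\succeq(1-C\rho)\mathrm{Id}$, the round is well defined, and

$$\|N_i\|\le1+C\rho,\qquad[N_i]\le C,\qquad AH_iA^{-1}=\mathrm{Id}+ZT(D_i)+O(\zeta).\tag{11}$$

The last estimate uses (10).

*Step 3: the signal.* Use the formula $B^{-1/2}=\frac2\pi\int_0^\infty(B+s^2\mathrm{Id})^{-1}ds$, which respects similarity. The matrix $\mathrm{Id}+ZT_0$ is similar, through $T_0^{1/2}$, to a symmetric matrix with spectrum in $[1,C]$. Its resolvents in this formula therefore have norm at most $C/(1+s^2)$. By the Neumann series, the same holds throughout a ball of radius $c$ around it. So $B\mapsto B^{-1/2}$ has bounded first and second derivatives on that ball, in the spectral norm and uniformly in $K$. The matrices $\Psi_Z(0)^{\pm1}$ are bounded as well. This gives the bound on $\mathcal L_Z$.

By (5) and (11),

$$A_i^+=\big(\Gamma+\mu D_i+O(\rho u)\big)(AH_iA^{-1})^{-1/2}A=\big(\mathrm{Id}+\mathcal L_ZD_i+O(\zeta)\big)\Psi_Z(0)A .$$

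Average over $i$ and use $\sum_iD_i=0$. With $H_0=\mathrm{Id}+A^TT_0A$, we obtain

$$A^+=(\mathrm{Id}+O(\zeta))\Psi_Z(0)A=(\mathrm{Id}+O(\zeta))\,\Gamma AH_0^{-1/2}.\tag{12}$$

These two displays prove c), because $\Gamma AH_0^{-1}A^T\Gamma=\varphi(Z)$. They also show that $A^+$ is invertible. Next,

$$\varphi(Z)^{-1}=\mathrm{Id}+\Gamma^{-1}(Z^{-1}-\mathrm{Id})\Gamma^{-1}.$$

With (12), this gives $1+m^+\le(1+C\zeta)(1+g^{-2}m)$. Part b) follows with $q=(1+g^{-1})/2$ when $\zeta$ is small.

*Step 4: the moments.* First measure the new moments against the old $A$. By (6), $\|Q_w\|\le C$ and $[Q_w]\le(1+\rho)^2v+Cu$ for $|w|\le\ell-2$. So (5), (9) and (11) give

$$\|x_w^+A^{-1}\|\le(1+C\rho)u+C,\qquad[y_w^+]\le(1+C\rho)v+Cu .$$

To pass from $A$ to $A^+$, note that

$$H_0^{1/2}A^{-1}=A^{-1}+(H_0^{1/2}+\mathrm{Id})^{-1}A^TT_0=A^{-1}+O(1).$$

With (12), this gives, for every $B$,

$$\|B(A^+)^{-1}\|\le(1+C\zeta)\big(g^{-1}\|BA^{-1}\|+C\|B\|\big).$$

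Apply this to $B=x_w^+$ and to $B=y_w^+-s\,\mathrm{Id}$, where $s$ is the minimizer from Step 1. Both have norm at most two. For small $\zeta$ we obtain a), with the same $q$. ∎

## Appendix C: Proof of Lemma 3

Suppose first that $Z$ commutes with $\Xi$. Choose a common orthonormal eigenbasis in which $Z$, $\Gamma$ and $\mu$ have diagonal entries $z_k$, $g_k$ and $\mu_k$. Put $h_k=(1+(g_k^2-1)z_k)^{1/2}$. The derivative of $B^{-1/2}$ at $\operatorname{diag}(h_k^2)$ multiplies entry $(k,l)$ by $-1/(h_kh_l(h_k+h_l))$. Therefore

$$(\mathcal L_ZD)_{kl}=\frac{\mu_k}{g_l}D_{kl}-\frac{g_kz_k\big((g_k\mu_k-1)D_{kl}+(g_l\mu_l-1)D_{lk}\big)}{g_lh_k(h_k+h_l)}.\tag{13}$$

*Equal strengths.* Here $\Gamma=\gamma\,\mathrm{Id}$ with $\gamma\ge g$, and $\mu\in[0,1]$ is a scalar. So (13) holds for every $Z$. Put

$$S=\operatorname{Sym}D,\qquad N=\operatorname{diag}(h_k^{-1}),\qquad b=\frac{\gamma\mu-1}{\gamma^2-1}.$$

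Substituting $z_k=(h_k^2-1)/(\gamma^2-1)$ into (13) gives

$$\operatorname{Sym}(\mathcal L_ZD)=(\mu/\gamma)S-b(S-NSN).$$

We have $\gamma^{-1}\mathrm{Id}\preceq N\preceq\mathrm{Id}$ and $b\le\mu/\gamma$. If $b\ge0$, the right side has norm at most $(\mu/\gamma)\|S\|$. If $b<0$, use $\|S-NSN\|\le2(1-\gamma^{-1})\|S\|$ to obtain the bound

$$\frac{2-\mu(\gamma-1)}{\gamma(\gamma+1)}\|S\| .$$

In both cases $\|\operatorname{Sym}(\mathcal L_ZD)\|\le\|S\|/g$.

On skew-symmetric matrices, $\mathcal L_Z$ is multiplication by $\mu/\gamma$. Hence

$$\|\operatorname{Skew}(\mathcal L_ZD)\|\le\|\operatorname{Skew}D\|/g+C\|S\| .$$

So any product of $t\ge1$ such maps has norm at most $Ctg^{-t}$. This proves the lemma with constants depending only on $\kappa$.

*General strengths.* Consider the compact set of triples $(\Xi,\nu,Z)$ with

$$\kappa^{-1}\mathrm{Id}\preceq\Xi\preceq\kappa\,\mathrm{Id},\qquad0\le\nu\le1,\qquad\nu\Xi\preceq\mathrm{Id},\qquad0\preceq Z\preceq\mathrm{Id}.$$

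The iterate $\varphi^t(Z)$ is the upper left block of the orthogonal projector onto the column space of

$$\begin{bmatrix}\Gamma^tZ^{1/2}\\(\mathrm{Id}-Z)^{1/2}\end{bmatrix}.$$

In particular, $\varphi$ preserves the compact set. These column spaces converge to an invariant subspace of $\operatorname{diag}(\Gamma,\mathrm{Id})$. To see this, take a basis in echelon form with respect to decreasing eigenvalues, and divide each basis vector by the $t$th power of its leading eigenvalue. Since $\Gamma\succ\mathrm{Id}$, the limiting projector is block diagonal. So $\varphi^t(Z)$ converges to a projector $Z_\infty$ that commutes with $\Xi$.

We check that $\mathcal L_{Z_\infty}$ has spectral radius below one. In (13), each $z_k$ is now $0$ or $1$, and only the entries $(k,l)$ and $(l,k)$ interact.

- If $z_k=0$, entry $(k,l)$ is multiplied by $\mu_k/g_l\in[0,1)$.
- If $z_k=1$ and $z_l=0$, the $2\times2$ block is triangular. Its remaining diagonal entry is $(1+\mu_k)/((1+g_k)g_l)\in(0,1)$.
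- If $z_k=z_l=1$, then
$$(\mathcal L_{Z_\infty}D)_{kl}=\frac{(1+\mu_kg_l)D_{kl}+(1-\mu_lg_l)D_{lk}}{g_l(g_k+g_l)}.$$
When $\mu_lg_l\ge1$, the absolute values of the coefficients sum to $(\mu_k+\mu_l)/(g_k+g_l)<1$. Otherwise they sum to $(2+\nu g_l(g_l-g_k))/(g_l(g_k+g_l))$. This is below one at $\nu=0$ and at $\nu=1$, hence for all $\nu\in[0,1]$.

Along every exact orbit, the maps $\mathcal L_{\varphi^t(Z)}$ thus converge to a map of spectral radius below one. Their products therefore tend to zero.

Each triple consequently has a neighborhood on which some finite product has norm below $1/2$. Take a finite subcover and concatenate these products. This gives geometric decay that is uniform over the compact set. Choose $\tau$ so that every product of length $\tau$ along an exact orbit has norm at most $1/4$. Uniform continuity then supplies $\zeta_0$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: deterministic scalar normalizations.* Let $B_i^{(0)}$ be $M_i^{-1/2}$ times the coordinate projection $\bigoplus_k\mathcal V_k\to\mathcal V_i$. Define

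$$B_i^{(t+1)}=n_i^{(t)}\Big(B_i^{(t)}+\rho\sum_kp_{ik}E_{ik}B_k^{(t)}\Big),$$

where the scalar $n_i^{(t)}>0$ keeps the Frobenius norm equal to one. Then $n_i^{(t)}=1+O(\rho)$.

For $w:\mathcal V_j\to\mathcal V_i$, put $c_w^{(t)}=\langle B_i^{(t)},wB_j^{(t)}\rangle$. These numbers are deterministic, lie in $[-1,1]$, and equal one for words of length zero. They satisfy $\mathbb E\,y_w^{(0)}=c_w^{(0)}\mathrm{Id}$ and

$$c_w^+=n_in_j\big(c_w+\rho c_{*w}+\rho c_{w*}+\rho^2c_{*w*}\big).$$

Define a linear iteration by $\hat G^{(0)}=G^{(0)}$ and

$$\hat G_i^{(t+1)}=n_i^{(t)}\big((\mathrm{Id}+\mathbf C)\hat G^{(t)}\big)_i .$$

Its moments $\hat x_w$ obey (5) with $N_j$ replaced by $n_j$.

*Step 2: comparison with the linear iteration.* Let $t_0$ and $\varepsilon$ be as chosen at the end of this step. Taking maxima over words of length at most $\ell+2(t_0-t)$, put

$$a_t=\max\|x_w^{(t)}\|,\qquad e_t=\max\|y_w^{(t)}-c_w^{(t)}\mathrm{Id}\|,\qquad r_t=\max\|x_w^{(t)}-\hat x_w^{(t)}\| .$$

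Suppose $a_0,e_0\le\varepsilon$. The last two terms of (6) are $O(a_t^2)$, because $U_j^Tw^TW_i=O(a_t)$. Apply (6) to words of length zero, for which $y_w=\mathrm{Id}$ exactly. While $a_t$ is small, this shows that the round is well defined and that

$$N_i=n_i\,\mathrm{Id}+O(\rho e_t+a_t^2).$$

Now (5) and (6) give

$$a_{t+1}\le Ca_t,\qquad e_{t+1}\le(1+C\rho)e_t+Ca_t^2,\qquad r_{t+1}\le Cr_t+Ca_t(e_t+a_t^2).$$

For small $\rho$, there is therefore a constant $C_1\ge g$, depending only on $\kappa$, with

$$a_t\le C_1^t\varepsilon,\qquad e_t\le g^{t/3}\varepsilon+C_1^t\varepsilon^2,\qquad r_t\le C_1^t\varepsilon^2.\tag{14}$$

Choose

$$t_0=\Big\lfloor\frac{\log M}{4\log C_1}\Big\rfloor,\qquad\beta=\frac{\log g}{48\log C_1}\le\frac1{48},\qquad\varepsilon=M^{-1/2+\beta}.$$

Then $C_1^{t_0}\le M^{1/4}$ and $g^{t_0/3}\ge cM^{4\beta}$. In particular, $a_t$ stays small up to time $t_0$, so (14) is valid up to that time.

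*Step 3: structure of the linear iteration.* Write $\hat G^{(t_0)}=PG^{(0)}$, where $P$ is deterministic. Let $\bar U$ be the stack of the $U_i$. For $\xi\in\bigoplus_i\mathcal V_i$, put

$$|\xi|=\max_i\|\xi_i\|,\qquad\pi\xi=I^{-1}\bar U^T\xi,\qquad\xi^\perp=\xi-\bar U\pi\xi .$$

Let $\mathbf M$ be $\mathrm{Id}+\mathbf C$ with the terms $\rho p_{ij}E_{ij}$ removed. Each factor of $P$, and each factor of $P^T$, equals $\mathbf M+O(\rho)$ in the operator norm induced by $|\cdot|$. We have $\mathbf M\bar U=\bar U\Gamma$. If $\pi\xi=0$, then $(\mathbf M\xi)_i=(\mathrm{Id}-\nu U_i\Xi U_i^T)\xi_i$, so $\pi\mathbf M\xi=0$ and $|\mathbf M\xi|\le|\xi|$.

So the image $\xi_+$ of $\xi$ under any one factor satisfies

$$\|\pi\xi_+\|\ge g\|\pi\xi\|-C\rho|\xi|,\qquad|\xi_+^\perp|\le|\xi^\perp|+C\rho|\xi|.\tag{15}$$

For a suitable $C'$ and every $\theta\in[C'\rho,1]$, the cone $\{|\xi^\perp|\le\theta\|\pi\xi\|\}$ is therefore invariant. Inside it, $\|\pi\xi\|$ grows by at least $g^{2/3}$ per factor.

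Apply this to the vectors $\bar Ub$, for both $P$ and $P^T$. We obtain

$$P\bar U=V\Phi,\qquad P^T\bar U=V'\Phi',$$

where $\pi V=\pi V'=\mathrm{Id}$, the blocks $V_i,V_i'$ equal $U_i+O(\rho)$, and $\sigma_{\min}(\Phi),\sigma_{\min}(\Phi')\ge g^{2t_0/3}$.

Put $R=P-V\pi P$. Given $\xi$, the vector $\xi'=\xi-\bar U\Phi^{-1}\pi P\xi$ satisfies $\xi'^\perp=\xi^\perp$, $P\xi'=R\xi$ and $\pi P\xi'=0$. Its trajectory cannot visit a nonzero point of the cone with $\theta=1$. By (15), the $\perp$-part of this trajectory grows by at most $1+2C\rho\le g^{1/3}$ per factor. Hence every block of $R$ satisfies

$$\|R_{jk}\|\le2g^{t_0/3}.\tag{16}$$

*Step 4: the good event.* Number the views so that $M_1=M$. We require that

- $a_0,e_0\le\varepsilon$;
- $\|U_i^TwR_{jk}G_k^{(0)}\|\le\varepsilon\|R_{jk}\|$ for all $k$ and all words $w:\mathcal V_j\to\mathcal V_i$ with $|w|\le\ell$;
- $\|\operatorname{polar}(V_1')^TG_1^{(0)}\|\le\varepsilon$.

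These are $\exp(O(\log^3M))$ conditions, each involving a deterministic matrix. By Lemma 1 a), each fails with probability at most $2\exp(5K-cM^{2\beta})$. Since $K\le M^{\beta/2}$, their total failure probability is at most $M^{-\beta/4}$ for large $M$.

The mean signal of the linear iteration is

$$\hat A=\pi PG^{(0)}=I^{-1}\Phi'^T\sum_iV_i'^TG_i^{(0)}.$$

Condition on views $2,\dots,I$ and factor out the positive definite polar factor of $V_1'$, whose eigenvalues are at least $1/2$. Lemma 1 b), with $x=M^{-1/2-\beta}$, gives

$$\sigma_{\min}(\hat A)\ge s_0:=\frac{g^{2t_0/3}M^{-1/2-\beta}}{2I},$$

except with additional probability $K^{3/2}M^{-\beta}\le M^{-\beta/4}$.

*Step 5: the state at time $t_0$.* Put $\omega=2Ig^{t_0/3}\varepsilon+M^{1/4}\varepsilon^2$. Then

$$\omega/s_0\le CI^2M^{-2\beta}+2IM^{-1/4+3\beta}\le CM^{-\beta}.$$

We have $\hat G^{(t_0)}=V\hat A+RG^{(0)}$. So (14), (16) and Step 4 give, for $|w|\le\ell$,

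$$A=\hat A+O(\omega),\qquad x_w=U_i^TwV_jA+O(\omega),\qquad y_w=c_w\,\mathrm{Id}+O(\omega).$$

For large $M$, it follows that $\|A^{-1}\|\le2/s_0\le M$. Multiplying on the right by $A^{-1}$ gives

$$u_\ell\le1+C(\rho+M^{-\beta}),\qquad v_\ell\le CM^{-\beta},\qquad D_i=U_i^TV_i-\mathrm{Id}+O(M^{-\beta}).$$

These imply the stated bounds. ∎

## Appendix E: Proof of Lemma 5

Stack the frames, so that $G^TG=I\cdot\mathrm{Id}$ and $\alpha f(G)=\operatorname{Tr}(G^T\mathbf CG)$. Put

$$\Lambda_i=\operatorname{Sym}\big(G_i^T(\mathbf CG)_i\big),\qquad R_i=(\mathbf CG)_i-G_i\Lambda_i,\qquad\gamma=\frac1{2\kappa}.$$

By (4), $\Lambda_i=O^T\Xi O+O(c)\succeq\gamma\,\mathrm{Id}$ for small $c$. In particular, $f(G)>0$.

*Comparison with all feasible points.* Following [9], let $\hat\Lambda$ be block diagonal with blocks

$$G_i\Lambda_iG_i^T+\gamma(\mathrm{Id}-G_iG_i^T),$$

and put $\mathbf S=\hat\Lambda-\mathbf C$. Then $\mathbf SG=-R$. Also $G^T\mathbf SG=0$, because $G^T\mathbf CG$ is symmetric and therefore equals $\sum_i\Lambda_i$.

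If $G^T\xi=0$, then $\|\bar U^T\xi\|=\|(\bar UO-G)^T\xi\|\le c\sqrt I\|\xi\|$. The noise part of $\mathbf C$ has norm at most $\rho$, since the weights $p_{ij}$ are symmetric with row sums at most one. So

$$\xi^T\mathbf C\xi\le\nu\kappa\|\bar U^T\xi\|^2+\rho\|\xi\|^2\le\tfrac\gamma2\|\xi\|^2,$$

and hence $\xi^T\mathbf S\xi\ge\frac\gamma2\|\xi\|^2$.

Write any feasible $G'$ as $GB+V$ with $G^TV=0$. Then $\|B\|\le1$. Ky Fan's inequality gives $\operatorname{Tr}(G'^T\hat\Lambda G')\le\sum_i\operatorname{Tr}\Lambda_i=\alpha f(G)$. Therefore

$$\alpha\big(f(G')-f(G)\big)\le-\operatorname{Tr}(G'^T\mathbf SG')\le2\|R\|_F\|V\|_F-\tfrac\gamma2\|V\|_F^2\le\tfrac2\gamma\|R\|_F^2.\tag{17}$$

*Progress in one round.* The operator $\mathrm{Id}+\mathbf C$ is positive semidefinite, since its quadratic form is $(1-\alpha)\sum_i\|\xi_i\|^2+\alpha\|\sum_i\xi_i\|^2$. Write $W_i=G_i^+P_i$ with $P_i=(W_i^TW_i)^{1/2}$. Since $W_i=U_i\Gamma O+O(c)$, we have $\frac12\mathrm{Id}\preceq P_i\preceq C\,\mathrm{Id}$. By convexity,

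$$\alpha\big(f(G^+)-f(G)\big)\ge2\sum_i\langle W_i,G_i^+-G_i\rangle=\sum_i\|(G_i^+-G_i)P_i^{1/2}\|_F^2\ge\tfrac12\|G^+-G\|_F^2.\tag{18}$$

The map $W\mapsto W-G_i\operatorname{Sym}(G_i^TW)$ is an orthogonal projection. It sends $W_i$ to $R_i$ and $G_iP_i$ to zero. Hence

$$\|R_i\|_F\le\|(G_i^+-G_i)P_i\|_F\le C\|G_i^+-G_i\|_F .$$

Together with (17) and (18), this gives $f^\star-f(G)\le C(f(G^+)-f(G))$, which is the stated contraction.

If $G^+=G$, then $R=0$. By (17), $G$ is a global maximizer, and every global maximizer has $V=0$. It is thus of the form $GB$ with $B$ orthogonal. ∎
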